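# Minimum-Effort Impact Time Guidance Against Stationary Targets with Field-of-View and Input Constraints: Uniqueness and Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the minimum-effort impact time problem for a constant-speed, lag-free interceptor and a stationary target, with a hard bound on the lateral acceleration and a field-of-view (FOV) half-angle below $90^\circ$. The kinematics are not approximated, and the problem is nonconvex. For every impact time strictly between the shortest and the longest feasible ones, we prove that the optimal planar trajectory is unique, up to reflection when the initial lead angle is zero. We describe a two-parameter family of extremals, each with at most one deviated pursuit stage, and show that exactly one of them meets the boundary conditions and that it is the global optimum. The optimal command is a feedback of time-to-go, range and lead angle, continuous apart from the choice of turning direction at zero lead angle. With a conical FOV and a bound on the acceleration magnitude, the same planar trajectory is optimal in three dimensions.

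**Keywords:** Impact time, Field-of-view constraints, Input saturation, Nonlinear optimal guidance, Global optimality

## 1. Introduction

A vehicle flying at constant speed can delay its arrival only by lengthening its path. The detour is limited by the seeker, which must keep the target in view, and by the actuators, which bound the turn rate. Guidance laws that respect these limits are usually ranked by their control effort, the integral of the squared lateral acceleration. This raises the question of which law is the best one, and how it can be recognized.

Impact time control was introduced in [1] through a bias added to proportional navigation. FOV limits were incorporated in [2] by shaping this bias and in [3] by backstepping. Singh, Kumar and Mukherjee [4] treated the FOV and acceleration limits together, using a barrier Lyapunov function and an input saturation model. For large impact times they proposed three stages: a turn, a deviated pursuit and a homing stage. They compared their law with earlier ones by control effort, but did not address the least possible effort.

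Optimal guidance with nonlinear kinematics has developed separately. Chen and Shima [5] studied the problem with free final time. Merkulov, Weiss and Shima [6] fixed the impact time and proved that the optimum is in general unique under a quadratic approximation of the kinematics. Wang et al. [7] parameterized the solutions for the exact kinematics, with neither of the two limits, and showed that the lead angle cannot vanish at an interior point of an optimal trajectory. Hard acceleration bounds have recently been treated for linearized engagements, without impact time control or an FOV limit [8, 9].

The closest work is that of Lu, Chen and Wang [10], who imposed the FOV limit but no acceleration limit. They showed that an optimal control is continuous and that an optimal trajectory has at most one constrained arc. They also parameterized a family of extremals containing the optimal trajectories and trained a neural network on it. Their conditions are necessary ones. They leave open whether several extremals can share the same boundary conditions, whether each extremal is optimal, and whether the optimal feedback is single-valued and continuous. The uniqueness theorems for elastic curves in [11, 12] concern the same cost but have neither constraint.

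We answer these questions with both limits present. The contributions, for a stationary target, constant speed, no autopilot lag, $\sigma_{\max}<\pi/2$ and an impact time in the interior of the feasible interval, are as follows.

Firstly, the minimum-effort trajectory is unique, up to reflection at zero initial lead angle. Secondly, every extremal in the sense of Definition 2 is globally optimal, so optimality is certified by solving two equations in two unknowns (Theorem 1). Thirdly, the optimal feedback is continuous for lead angles of one sign and generates the optimal trajectory (Theorem 2). Finally, the optimum has at most three stages, of the kind used in [4], and three-dimensional maneuvers cannot improve on it (Corollaries 1 and 2).

The proof uses the squared range as the unknown. In this variable the effort and the input constraint are convex, but the FOV constraint is not. The main work is to overcome that loss of convexity, which we do through monotonicity properties of the arcs joining the FOV boundary to the target.

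## 2. Problem Formulation

Let $r$ be the range, $\sigma$ the lead angle, $V_M$ the constant speed and $a_M$ the lateral acceleration. As in [4],
$$\dot r=-V_M\cos\sigma,\qquad \dot\sigma=\frac{a_M}{V_M}+\frac{V_M\sin\sigma}{r}.$$
We measure length in units of $V_M^2/a_{\max}$ and time in units of $V_M/a_{\max}$. Let $T$ be the desired impact time, $\tau=T-t$ the time-to-go, and $u=-a_M/a_{\max}$. With a prime for $d/d\tau$,
$$r'=\cos\sigma,\qquad \sigma'=u-\frac{\sin\sigma}{r}.\tag{1}$$
Unless stated otherwise, trajectories are followed in the direction of increasing $\tau$, outward from the target. We fix $\sigma_{\max}\in(0,\pi/2)$ and write $s=\sin\sigma_{\max}$, $c=\cos\sigma_{\max}$.

**Definition 1.** A solution of (1) on $(0,T]$ with measurable $u$ is *admissible* if it satisfies the following constraints.

- **Interception:** $r\to0$ as $\tau\to0$.
- **FOV constraint:** $|\sigma|\le\sigma_{\max}$.
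- **Input constraint:** $|u|\le1$.

Its *data* are $z=(T,r_0,\sigma_0)$, where $r_0=r(T)$ and $\sigma_0=\sigma(T)$.

**Problem 1.** Among the admissible trajectories with given data $z$, minimize $J=\frac12\int_0^Tu^2\,d\tau$.

The optimal value is denoted by $U(z)$. By reflection we assume $\sigma_0\ge0$.

Put $y=r^2/2$, $p=r\cos\sigma$ and $h=r\sin\sigma$. Then
$$y'=p,\qquad p'=1-uh,\qquad h'=up,\qquad h^2+p^2=2y.\tag{2}$$
In particular $dh/dy=u$, so every admissible trajectory satisfies
$$|h|\le y\le\tau^2/2,\qquad p=\tau+O(\tau^3),\qquad y=\tau^2/2+O(\tau^4).\tag{3}$$

We call $h$, regarded as a function of $y$, the *profile* of the trajectory. Let $Y=r_0^2/2$ and $H=r_0\sin\sigma_0$. The admissible trajectories with endpoint $(r_0,\sigma_0)$ correspond to the convex set $\mathcal H$ of 1-Lipschitz functions on $[0,Y]$ with $h(0)=0$, $h(Y)=H$ and $|h|\le s\sqrt{2y}$. Duration and effort are
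$$\mathcal T(h)=\int_0^Y\frac{dy}{p},\qquad \mathcal J(h)=\int_0^Y\frac{h_y^2}{2p}\,dy,\qquad p=\sqrt{2y-h^2}\ge c\sqrt{2y}.$$

The set $\mathcal H$ is empty if $H>Y$. Otherwise it contains
$$h_-=\max\{0,\,H-Y+y\},\qquad h_+=\min\{y,\,s\sqrt{2y},\,H+Y-y\},$$
and every member satisfies $h_-\le|h|\le h_+$. Since $\mathcal T$ is continuous and strictly increasing in $|h|$, the feasible impact times form the interval $[\mathcal T(h_-),\mathcal T(h_+)]$. At its endpoints $|h|$ is forced and there is nothing to optimize. We therefore work on
$$\mathcal D=\{z:\ 0\le\sigma_0\le\sigma_{\max},\ \ H<Y,\ \ \mathcal T(h_-)<T<\mathcal T(h_+)\},$$
which is relatively open in $\mathbb R^2\times[0,\sigma_{\max}]$.

**Remark 1.** Neither description makes Problem 1 convex. For profiles, $\mathcal T(h)=T$ is a nonlinear equality. For the function $y(\tau)$, the expression $u^2=(1-y'')^2/(2y-y'^2)$ is convex, but the FOV constraint $y'\ge c\sqrt{2y}$ is not. The average of two different solutions of $y'=c\sqrt{2y}$ violates it.

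## 3. Main Results

We first describe the candidate trajectories and show that every minimizer is one of them. We then compare the candidates with one another. Two classical results will be used.

**Lemma 1** ([13, Section 8.3]). *Let $\Omega$ be a convex set, $K$ a compact metric space, $f:\Omega\to\mathbb R$ convex, and $Q:\Omega\to C(K)$ affine. Suppose that $Q(x)<0$ on $K$ for some $x\in\Omega$. If $x_0$ minimizes $f$ subject to $Q\le0$, then there is a finite measure $\nu\ge0$, supported on $\{Q(x_0)=0\}$, such that $x_0$ minimizes $f+\int Q\,d\nu$ on $\Omega$.*

**Lemma 2** (invariance of domain, [14, Theorem 2B.3]). *A continuous injective map from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image.*

### 3.1. Extremals and Their Lead Angle

Let $\operatorname{sat}$ denote projection onto $[-1,1]$, and let $\Phi(m)=\int_0^m\operatorname{sat}$. Thus $\Phi(m)=um-u^2/2$ when $u=\operatorname{sat}m$. Given a constant $\lambda$, a *free arc* is a solution of (2) together with
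$$u=\operatorname{sat}m,\qquad m'=B,\qquad B'=-uA,\tag{4}$$
$$A=\lambda+\Phi(m),\qquad m=Ah+Bp.\tag{5}$$
On a free arc $A'=uB$, and differentiation shows that the last relation in (5) is preserved by the flow.

The free arc *from the target* with parameters $(\lambda,\beta)$ has $(p,h,m,B)=(0,0,0,\beta)$ at $\tau=0$. Locally uniformly in the parameters,
$$m=\beta\tau-\lambda\beta\tau^3/6+O(\tau^5),\qquad h=\beta\tau^3/3+O(\tau^5).\tag{6}$$

A *pursuit arc* has $\sigma=\sigma_{\max}$ and $u=m=s/r$, with $A$ and $B$ defined by (5). On an admissible trajectory, (3) gives $s/r\le1/2$ wherever $\sigma=\sigma_{\max}$.

**Definition 2.** An *extremal* is an admissible trajectory with $h>0$ on $(0,T)$ that has one of two forms.

- A *free extremal* is a single free arc from the target with $\beta>0$.
- A *constrained extremal* consists of such an arc on $[0,\tau_1]$, a pursuit arc on $[\tau_1,\tau_2]$ and a free arc on $[\tau_2,T]$, where $\tau_1<\tau_2\le T$. The constant $\lambda$ is the same on all three arcs, and $m$ is continuous.

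We put $\ell=\tau_2-\tau_1$, with $\ell=0$ for a free extremal.

By (6), the trajectory determines $\lambda$ and $\beta$. Also $0<u<1$ near the target, so the profile differs from $h_\pm$, and the data of every extremal lie in $\mathcal D$.

Define
$$\omega=\frac mh,\qquad \alpha=\frac Bh,\qquad w=\frac{um}{h^2}\ge0,\qquad e=m-\frac h{r^2},\qquad \Lambda_0=\frac{1+3c^2}{2}.$$
On free arcs, (2), (4) and (5) give
$$\omega'=\alpha-wp,\qquad \alpha'=-w.\tag{7}$$
On pursuit arcs,
$$\omega=\frac1{r^2},\qquad w=\frac1{r^4},\qquad \alpha=-\frac{\lambda r^2-1+s^2/2}{cr^3}.\tag{8}$$

**Lemma 3.**

*(a) Follow a free arc from the target with $\beta>0$ for as long as $0<\sigma<\pi/2$. Then $\sigma'$ has the sign of $e$, which is initially positive and has at most one zero. Such a zero is simple, and there $\alpha<0$ and $\lambda r^2>(1+3\cos^2\sigma)/2$.*

*(b) Suppose that a free arc starts at a point with $\sigma=\sigma_{\max}$, $m=s/r\le1/2$ and $\lambda r^2>\Lambda_0$. After that point $\alpha$, $e$ and $\sigma'$ are negative for as long as $h>0$.*

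*Proof.* In (a), $\sigma'=\operatorname{sat}m-h/r^2$ and $0<h/r^2\le1/2$, so $\sigma'$ has the sign of $e$. This sign is initially positive by (6).

Where $0<m<1$, put $E=1/\omega-r^2=-r^2e/m$. There $w=\omega^2$, and (7) yields
$$E'=-\frac{\alpha}{\omega^2}-p,\qquad E''=\frac{2\alpha(\alpha-\omega^2p)}{\omega^3}+uh.$$
Hence $E''>0$ wherever $\alpha\le0$. At a zero of $e$, (5) gives
$$E'=\frac{r}{\cos\sigma}\Big(\lambda r^2-\frac{1+3\cos^2\sigma}{2}\Big).\tag{9}$$

At the first zero of $e$ we have $E'\ge0$. Therefore $\alpha<0$, and $E$ is strictly convex nearby. Since $E<0$ just before this point, in fact $E'>0$.

From then on $\alpha$ remains negative by (7), so $m'=\alpha h<0$. While $m>0$, the function $E$ is convex and increasing, so $e<0$. Once $m\le0$, the inequality $e<0$ is immediate. This proves (a). In (b), equation (9) gives $E'>0$ at the starting point, and the same argument applies. ∎

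### 3.2. Arcs Joining the FOV Boundary to the Target

A *terminal arc* is a free arc from the target, with $\beta>0$ and $0<\sigma\le\sigma_{\max}$, that ends with $\sigma=\sigma_{\max}$ and $e=0$. We denote its duration by $\tau_1$ and its final range by $\rho$. The first arc of a constrained extremal is a terminal arc. By Lemma 3,
$$\Lambda:=\lambda\rho^2>\Lambda_0 .$$

The next proof describes a convex arc by its radius of curvature as a function of the turning angle, a classical device also used in [11]. It then tests against sinusoids, as in the usual proof of the four-vertex theorem.

**Lemma 4.** *For each $\lambda>0$, exactly one value $\beta=\beta_*(\lambda)$ produces a terminal arc. The lead angle of the free arc from the target has a peak of height at most $\sigma_{\max}$ if and only if $0<\beta\le\beta_*(\lambda)$. The quantities $\beta_*$, $\tau_1$ and $\rho$ are continuous in $\lambda$, and $\rho$ is strictly decreasing. Terminal arcs can thus be labelled by $\rho$, which ranges over an open interval $I$. For $\rho<\tilde\rho$ in $I$,*
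$$\Lambda(\rho)\ge\Lambda(\tilde\rho),\qquad 0<\tau_1(\tilde\rho)-\tau_1(\rho)\le\kappa(\tilde\rho)\,(\tilde\rho-\rho),\quad\text{where }\kappa(\tilde\rho)<1/c.\tag{10}$$

*Proof.* **Representation.** On a terminal arc $u>0$, so we may use the variable $\psi=\int_\tau^{\tau_1}u$. Let $\psi_0$ be its value at the target. Since $dA/d\psi=-B$ and $dB/d\psi=A$, the values (8) at $\psi=0$ give
$$2\rho^2\Phi(m)=\Lambda f_1(\psi)+f_0(\psi),$$
where
$$f_1=2\Big(\frac{\cos(\psi-\sigma_{\max})}{c}-1\Big),\qquad f_0=s^2\cos\psi-\frac sc(2-s^2)\sin\psi .$$
Thus $\psi_0$ is the first zero of $\Lambda f_1+f_0$. We have $f_1>0$ on $(0,2\sigma_{\max})$, while $f_1=0$ and $f_0=-3s^2$ at $2\sigma_{\max}$. It follows that $\psi_0<2\sigma_{\max}$ and that $\psi_0$ increases strictly with $\Lambda$.

Since $u=\min\{1,\sqrt{2\Phi(m)}\}$, the radius of curvature is
$$R(\psi)=\max\Big\{1,\ \frac{\rho}{\sqrt{\Lambda f_1+f_0}}\Big\}.\tag{11}$$
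We set $R=0$ beyond $\psi_0$. By (2), the $\tau$-derivative of $(p+ih)\exp(i\psi)$ is $\exp(i\psi)$. Therefore
$$\int R\exp(i\psi)\,d\psi=\rho\exp(i\sigma_{\max}),\qquad \int R\,d\psi=\tau_1.\tag{12}$$
In particular $\int R\sin(\psi-\sigma_{\max})\,d\psi=0$, so $\psi_0>\sigma_{\max}$.

**Comparison.** Take two terminal arcs with $\rho\le\tilde\rho$, and suppose that $\Lambda<\tilde\Lambda$. By (11), $D=R/\rho-\tilde R/\tilde\rho$ is nonnegative on $(0,\psi_0)$ and negative on $(\psi_0,\tilde\psi_0)$. Then $\int D\sin(\psi_0-\psi)\,d\psi>0$, whereas (12) makes this integral zero. Hence $\Lambda\ge\tilde\Lambda$.

Consequently $\rho$ determines $\lambda$, and with it the whole arc, by integration from its final point. Moreover $\rho<\tilde\rho$ implies $\lambda>\tilde\lambda$. Each $\lambda$ therefore has at most one terminal arc.

Now let $\rho<\tilde\rho$. Then $\tilde\psi_0\le\psi_0$, and $\tilde R-R$ is nonnegative before $\tilde\psi_0$ and nonpositive after it. Put $S_\theta(\psi)=\cos(\psi-\theta)/\cos(\tilde\psi_0-\theta)$. The product $(\tilde R-R)(1-S_\theta)$ is nonnegative for $\theta=\psi_0$ and nonpositive for $\theta=\tilde\psi_0/2$. Integrating and using (12), we obtain
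$$0<\frac{\cos(\psi_0-\sigma_{\max})}{\cos(\psi_0-\tilde\psi_0)}\le\frac{\tilde\tau_1-\tau_1}{\tilde\rho-\rho}\le c+s\tan\frac{\tilde\psi_0}2=:\kappa(\tilde\rho)<\frac1c .$$
This proves (10).

**Existence.** Fix $\lambda,\beta>0$. Along the free arc from the target, $(A,B)$ has constant length, and its polar angle satisfies $\varphi'=-u$ and $\varphi(0)=\varphi_0:=\arctan(\beta/\lambda)$. Since $A\ge\lambda$, we have $|\varphi|\le\varphi_0$, and hence $\int_0^\tau u\le2\varphi_0$.

In finite time, either $e$ vanishes or $\sigma$ reaches $\sigma_{\max}$. Otherwise $\sigma$ would increase forever, and $u>\sin\sigma/r\ge\sin\sigma/\tau$ would have a divergent integral. Let $\mathcal B_-$ be the set of $(\lambda,\beta)$ for which $e$ vanishes strictly first. Let $\mathcal B_+$ be the set for which $\sigma_{\max}$ is reached strictly first. Both sets are open, by (6) and because the respective crossing is transversal.

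For small $\beta$ we have $\sigma\le\int u\le2\varphi_0<\sigma_{\max}$, so $(\lambda,\beta)\in\mathcal B_-$.

For large $\beta$, the bound $\varphi\ge\varphi_0-\tau$ gives $m\ge\beta\sin\tau-\lambda(1-\cos\tau)>0$ on $(0,2\varphi_0)$. As $\beta\to\infty$, it follows that $u\to1$, $(p,h)\to(\sin\tau,1-\cos\tau)$ and $\sigma\to\tau/2$ on $(0,\pi)$. Thus $\sigma$ exceeds $\sigma_{\max}$ while $p$ and $h$ are still positive. By Lemma 3, $(\lambda,\beta)\in\mathcal B_+$.

By connectedness, some $\beta_*$ belongs to neither set, and it produces a terminal arc. Since it is unique, all smaller values of $\beta$ belong to $\mathcal B_-$ and all larger ones to $\mathcal B_+$. The openness of these sets makes $\beta_*$ continuous. Finally, $\tau_1$ and $\rho$ are continuous because the zero of $e$ is simple. ∎

We write $\Gamma_\rho$ for the terminal arc with label $\rho$, continued indefinitely by a pursuit arc. On that pursuit arc,
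$$r=c\tau+b(\rho),\qquad b(\rho)=\rho-c\,\tau_1(\rho).$$
By (10), $b$ is strictly increasing and 1-Lipschitz.

### 3.3. Existence and Necessary Conditions

The trajectory reaches the point $r=0$, where (1) is singular, and its other endpoint may lie on the FOV boundary. We therefore derive the necessary conditions directly. Their counterparts without the input constraint appear in [7, 10].

**Lemma 5.** *For $z\in\mathcal D$, Problem 1 has a solution. Every solution is an extremal or, if $\sigma_0=0$, possibly the mirror image of one.*

*Proof.* In the uniform topology, $\mathcal H$ is compact, $\mathcal T$ is continuous and $\mathcal J$ is lower semicontinuous. Indeed, along a convergent sequence $1/p$ converges in $L^1$ and $h_y$ converges weak-$*$ in $L^\infty$. Hence a minimizer exists.

If $h$ is a minimizer, so is $|h|$. It suffices to show that a minimizer $h\ge0$ is an extremal, because extremals have no interior zeros.

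**The multiplier $\lambda$.** The first variations at $h$ are
$$d\mathcal T(v)=\int_0^Y\frac{hv}{p^3}\,dy,\qquad d\mathcal J(v)=\int_0^Y\Big(\frac{uv_y}{p}+\frac{u^2hv}{2p^3}\Big)dy .$$
We have $d\mathcal T(h_--h)<0$, since $h\ne h_-$. Also $d\mathcal T(h_+-h)>0$. Otherwise $h\in\{0,h_+\}$ at every point, and continuity would give $h=h_+$ or $h=0=h_-$.

The convex set $\{(d\mathcal J(g-h),d\mathcal T(g-h)):g\in\mathcal H\}$ contains no point $(j,0)$ with $j<0$. If it did, the profile $h+\varepsilon(g-h)+\varepsilon_1(h_\pm-h)$, with a suitable sign and $0\le\varepsilon_1=o(\varepsilon)$, would have duration $T$ and smaller effort. Separating this set from the ray, and recalling that $d\mathcal T$ takes both signs, we find $\lambda$ such that
$$d\mathcal J(g-h)\ge\lambda\,d\mathcal T(g-h)\qquad\text{for all }g\in\mathcal H.\tag{13}$$
Thus $h$ minimizes on $\mathcal H$ the linear functional
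$$L(g)=\int_0^Y\Big(\frac up\,g_y+Fg\Big)dy,\qquad F=\frac{h(u^2/2-\lambda)}{p^3}=O(y^{-1/2}).$$

**The FOV multiplier.** Let $\mathcal G$ be the set of 1-Lipschitz functions with $g(0)=0$. The lower FOV bound can be dropped from the linear problem, since $h+\varepsilon(g-h)\ge-\varepsilon y$ satisfies it for small $\varepsilon$.

The condition $g(Y)=H$ can be replaced by a penalty. If $g\in\mathcal G$ and $g\le s\sqrt{2y}$, let $\hat g$ be $g$ truncated to lie between $H-(Y-y)$ and $H+(Y-y)$. Then $\hat g\in\mathcal G$, $\hat g\le s\sqrt{2y}$ and $\hat g(Y)=H$. The difference $\hat g-g$ is monotone and vanishes on $[0,(Y-H)/2]$. Hence $|L(\hat g)-L(g)|\le C|g(Y)-H|$, with $C$ independent of $g$.

It follows that $(h,0)$ minimizes $L(g)+C\zeta$ on $\mathcal G\times\mathbb R$ subject to $\pm(g(Y)-H)\le\zeta$ and $g\le s\sqrt{2y}$. The last constraint need only be imposed for $y\ge\min\{s^2,Y\}$. All the constraints then hold strictly for $g=0$ and large $\zeta$.

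Lemma 1 gives a constant $q_0$ and a measure $\nu\ge0$ on the contact set $\{y>0:h=s\sqrt{2y}\}$ such that $h$ minimizes on $\mathcal G$
$$L(g)+\int g\,d\nu-q_0g(Y)=\int_0^Y\Big(\frac up-q\Big)g_y\,dy,\qquad q(y)=q_0-\int_y^YF-\nu([y,Y]).$$
Pointwise minimization over $|g_y|\le1$ yields
$$u=\operatorname{sat}m\ \text{ a.e.},\qquad m:=qp,\qquad dq=F\,dy+d\nu.\tag{14}$$

**Structure.** At an interior contact point, the one-sided slopes of $h$ satisfy
$$\operatorname{sat}m(y-)\ge s/r\ge\operatorname{sat}m(y+).$$
But $m$ can only jump upward, and $0<s/r\le1/2$. Therefore $m$ is continuous there and equals $s/r$. In particular, $h$ is $C^1$.

Off the contact set, define $A$ and $B$ by (5). Then (14) gives $m'=Fp^2+q(1-uh)=B$, and differentiating $m=Ah+Bp$ gives $B'=-uA$. Every component of the complement of the contact set is therefore a free arc. The first one is a free arc from the target with $\beta=q(0)$, and $\beta\ge0$ because $h\ge0$.

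At an interior zero of $h$ we would have $u=0$, hence $m=B=0$. In that case, or if $\beta=0$, uniqueness for (2) and (4) gives $h\equiv0$, which is excluded. So $\beta>0$ and $h>0$ on $(0,Y)$.

If there is an interior contact point, Lemma 3(a) gives $\lambda r^2>\Lambda_0$ at the first one, and hence at all later ones. By Lemma 3(b), the trajectory cannot return to the boundary after leaving it. The contact set is thus a point or an interval, and $h$ is an extremal. ∎

### 3.4. Comparison of Control Efforts

Take an extremal as the reference, and mark a second admissible trajectory by tildes. Let $\delta$ denote the second minus the reference at equal $\tau$, and define
$$G(\tau)=\frac12\int_0^\tau(\tilde u^2-u^2)+\omega\,\delta p-\alpha\,\delta y .$$
The following estimate is a completion of squares in the manner of Picone's identity.

**Lemma 6.** *We have $G(0+)=0$, and almost everywhere*
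$$G'\ge\frac w2(\delta p)^2\ \text{ on free arcs of the reference},\qquad G'\ge-\frac{\lambda r^2-\Lambda_0}{2r^4}(\delta r)^2\ \text{ on its pursuit arc}.\tag{15}$$
*If the two trajectories have the same data, then $G(T-)=\tilde J-J$.*

*Proof.* Put $k=\max\{1,|m|\}$, so that $m=ku$. If $k>1$, then $\tilde u^2\le1=u^2$. Hence in all cases
$$\frac12(\tilde u^2-u^2)\ge\frac k2(\tilde u^2-u^2)=\frac k2\Big(\tilde u-\frac{u\tilde h}{h}\Big)^2+\omega\,\delta(uh)-\frac w2\,\delta(h^2).$$
By (2), $\delta(uh)=-\delta p'$ and $\delta(h^2)=2\delta y-2p\,\delta p-(\delta p)^2$. Therefore
$$G'\ge\frac w2(\delta p)^2+(\omega'+wp-\alpha)\,\delta p-(\alpha'+w)\,\delta y .$$
On free arcs the last two terms vanish by (7). On the pursuit arc, (8) turns them into
$$\mu\Big(\delta p-\frac cr\,\delta y\Big),\qquad \mu=\frac{\lambda r^2-\Lambda_0}{cr^3}>0 .$$
There the FOV constraint gives $\delta p\ge c\,\delta r$, and $\delta y/r=\delta r+(\delta r)^2/(2r)$. This proves (15).

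Near $\tau=0$, (6) gives $\omega=O(\tau^{-2})$ and $\alpha=O(\tau^{-3})$, while (3) gives $\delta p=O(\tau^3)$ and $\delta y=O(\tau^4)$. Hence $G(0+)=0$.

The last assertion is clear if $h(T)>0$. If $h(T)=0$, then $m(T)\ne0$, since otherwise $B(T)=0$ and the last arc would have $h\equiv0$. So $h$ has a simple zero at $T$, and $\omega$ and $\alpha$ are $O((T-\tau)^{-1})$. By (2), $\delta p$ and $\delta y$ are $O((T-\tau)^2)$, and the assertion follows. ∎

The negative term in (15) is the effect of the nonconvex constraint. The next lemma shows that it is compensated within the family $\Gamma_\rho$, however long the pursuit arc is.

**Lemma 7.** *Let $\rho\ne\tilde\rho$ belong to $I$, and let $\tau_*\ge\tau_1(\rho)$. With $\Gamma_\rho$ as the reference and $\Gamma_{\tilde\rho}$ as the second trajectory, $G(\tau_*)>0$.*

*Proof.* A subscript $\xi$ will denote a value on $\Gamma_\xi$ at time $\tau_*$, and $J_\xi$ the effort on $[0,\tau_*]$. Write
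$$G(\xi,\eta)=J_\eta-J_\xi+\omega_\xi(p_\eta-p_\xi)-\alpha_\xi(y_\eta-y_\xi).$$
We must show that $G(\rho,\tilde\rho)>0$. Let $I_*=\{\xi\in I:\tau_1(\xi)\le\tau_*\}$, which is an interval containing $\rho$.

**Monotonicity on $I_*$.** Here $r_\xi=c\tau_*+b(\xi)$. So $y_\xi$ and $p_\xi=cr_\xi$ increase strictly, and $\omega_\xi$ decreases strictly. The difference $r_\xi-\xi=c(\tau_*-\tau_1(\xi))$ is nonnegative and decreasing, so $r_\xi/\xi$ decreases. By (10),
$$\lambda_\xi r_\xi^2=\Lambda(\xi)\,(r_\xi/\xi)^2$$
is nonincreasing. It also exceeds $\Lambda_0>1-s^2/2$. Formula (8) now shows that $\alpha_\xi$ is increasing.

**The case $\tilde\rho\in I_*$.** Let $\xi$ and $\eta$ lie between $\rho$ and $\tilde\rho$, and compare $\Gamma_\eta$ with the reference $\Gamma_\xi$. On $[\tau_1(\xi),\tau_*]$ we have $\delta r=b(\eta)-b(\xi)$, except on an initial interval of length at most $|\tau_1(\eta)-\tau_1(\xi)|$, where $|\delta r'|\le1$. By (10), $\delta r=O(|\eta-\xi|)$ uniformly on $[\tau_1(\xi),\tau_*]$. Lemma 6 then gives
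$$J_\eta-J_\xi\ge\alpha_\xi(y_\eta-y_\xi)-\omega_\xi(p_\eta-p_\xi)-C(\eta-\xi)^2 .$$
Sum this inequality along a partition running from $\rho$ to $\tilde\rho$, and let the mesh tend to zero. The quadratic errors disappear, and
$$G(\rho,\tilde\rho)\ge\int_\rho^{\tilde\rho}\big[(\alpha_\xi-\alpha_\rho)\,dy_\xi+(\omega_\rho-\omega_\xi)\,dp_\xi\big].$$
By the monotonicity just proved, this integral is positive both for $\tilde\rho>\rho$ and for $\tilde\rho<\rho$.

**The case $\tilde\rho\notin I_*$.** Let $\tilde r(\tau)$ be the range along $\Gamma_{\tilde\rho}$. We claim that
$$\tilde r(\tau_1(\xi))>\xi\qquad\text{for all }\xi\in I\text{ with }\xi<\tilde\rho.\tag{16}$$
As $\xi\uparrow\tilde\rho$, (10) gives
$$\tilde r(\tau_1(\xi))\ge\tilde\rho-(c+o(1))\,\kappa(\tilde\rho)(\tilde\rho-\xi)>\xi .$$
If (16) failed, equality would therefore hold at some $\xi<\tilde\rho$. Up to time $\tau_1(\xi)$, both $\Gamma_\xi$ and $\Gamma_{\tilde\rho}$ are free. At that time $\delta y=0$, and $\delta p>0$ because $\tilde\sigma<\sigma_{\max}$. Applying Lemma 6 with each of the two as the reference and adding the results gives $(\omega-\tilde\omega)\,\delta p\ge0$. However, $\omega=\xi^{-2}$, and $\tilde\omega>\xi^{-2}$ because $\tilde e>0$. This contradiction proves (16).

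Now choose $\xi\in[\rho,\tilde\rho)$ with $\tau_1(\xi)=\tau_*$. By (16), $y_{\tilde\rho}>y_\xi$ and $p_{\tilde\rho}\ge cr_{\tilde\rho}>p_\xi$. Direct expansion gives
$$G(\rho,\tilde\rho)=G(\rho,\xi)+G(\xi,\tilde\rho)+(\alpha_\xi-\alpha_\rho)(y_{\tilde\rho}-y_\xi)+(\omega_\rho-\omega_\xi)(p_{\tilde\rho}-p_\xi).$$
The first term is nonnegative by the previous case, and the last two are nonnegative by monotonicity. The second is positive by (15), because $\Gamma_\xi$ is free with $w>0$ on $(0,\tau_*]$ and $\delta p\not\equiv0$. ∎

### 3.5. Uniqueness and Global Optimality

**Theorem 1.** *Let $0<\sigma_{\max}<\pi/2$ and $z\in\mathcal D$.*

1. *Problem 1 has exactly one solution if $\sigma_0>0$. If $\sigma_0=0$, it has exactly two, which are mirror images.*
2. *The optimal effort $U$ and the parameters $(\lambda,\beta,\ell)$ of the solution with $\sigma\ge0$ are continuous on $\mathcal D$.*
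3. *Exactly one extremal has data $z$, and it is this solution. In particular, every extremal is globally optimal.*

*Proof.* **Part 1.** By Lemma 3 and (7), $\alpha$ changes sign at most once along an extremal, and it is negative from the pursuit arc onward. Since $m'=\alpha h$ on free arcs and $m=s/r$ on the pursuit arc, $m$ first increases and then possibly decreases. Hence $w>0$ except at no more than one interior point.

Take a free extremal as the reference. Lemma 6 gives $\tilde J\ge J$ for every admissible trajectory with the same data. Equality forces $\delta p\equiv0$, and hence $|\tilde h|=h$. Every free extremal is therefore the unique minimizer for its data, up to reflection.

By Lemma 5, it remains to compare two minimizers that are both constrained extremals. Take as the reference one whose $\tau_2$ is not larger than that of the other. On $[0,\tau_2]$, the two coincide with some $\Gamma_\rho$ and $\Gamma_{\tilde\rho}$. On $[\tau_2,T]$, the reference is free. Lemma 6 gives
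$$0=\tilde J-J\ge G(\tau_2)+\frac12\int_{\tau_2}^Tw\,(\delta p)^2\,d\tau .$$
By Lemma 7, this forces $\rho=\tilde\rho$, and then $\delta p=0$ on $[\tau_2,T]$. The two minimizers coincide.

From now on, "the minimizer" means the one with $\sigma\ge0$.

**Part 2.** Let $z_n\to z$ in $\mathcal D$, with minimizers $h_n$ and $h$. Extend all profiles by constants to a common interval, and let $g_n$ be $h$ truncated to lie between the envelopes $h^n_-$ and $h^n_+$ of $z_n$. These envelopes converge to $h_\pm$ in $W^{1,2}$, and the operations $\max$ and $\min$ are continuous in that space. Hence $g_n\to h$ in $W^{1,2}$.

Mixing $h$ with $h_+$ strictly raises its duration, and mixing it with $h_-$ strictly lowers it. We can therefore mix $g_n$ with $h^n_\pm$, using weights that tend to zero, to obtain duration exactly $T_n$. Dominated convergence gives $\limsup U(z_n)\le U(z)$. Compactness, lower semicontinuity and Part 1 then show that $h_n\to h$ uniformly and $U(z_n)\to U(z)$.

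Next, insert $g=h^n_\pm$ in (13). The left sides are bounded, and the factors multiplying $\lambda_n$ tend to nonzero limits of opposite signs. So $\lambda_n$ is bounded. By (14), $q_n\ge\beta_n-C$. If $\beta_n$ were unbounded, a subsequence would have $u_n\to1$, which would give $H=Y$. Thus $\beta_n$ is bounded, as is $\ell_n\le T_n$.

Pass to a subsequence along which the parameters converge and the extremals are all free or all constrained. In the constrained case $\lambda_n>\Lambda_0/r_{0,n}^2$, so the times $\tau_1$ converge by Lemma 4. In either case, continuous dependence shows that the trajectories converge to the trajectory built from the limiting parameters. This limit is the minimizer for $z$. It determines its parameters: $\lambda$ and $\beta$ by (6), and $\ell$ as the length of its contact interval. Hence the whole sequence of parameters converges, and so does $m_n(T_n)$.

**Part 3.** We extend optimality from free to constrained extremals by a connectedness argument. For $\lambda,\eta>0$, put
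$$\beta=\min\{\eta,\beta_*(\lambda)\},\qquad \ell=\eta-\beta .$$
Follow the free arc from the target up to the peak of $\sigma$, then a pursuit arc for time $\ell$, and then a free arc for time $d>0$. Let $\mathcal P$ be the set of triples $(\lambda,\eta,d)$ for which $\sigma$ remains positive, including at the final time. By Lemmas 3 and 4, each triple defines an extremal that depends continuously on it.

The set $\mathcal P$ is open in $\mathbb R^3$. It is also connected, because $d$ can always be decreased and one small value of $d$ serves along any compact path of pairs $(\lambda,\eta)$. The data of these extremals define a continuous map $Z$ from $\mathcal P$ into the interior of $\mathcal D$.

Let $\mathcal O\subset\mathcal P$ consist of the optimal extremals. It contains all those with $\ell=0$, so it is nonempty. It is relatively closed, because $U$ is continuous.

To see that $\mathcal O$ is open, fix $x_0\in\mathcal O$. The minimizer for $Z(x_0)$ is the extremal $x_0$, and it has $e(T)<0$. By Part 2, the minimizer for each nearby $z$ also has $e(T)<0$. It has therefore passed the peak of $\sigma$, and by Lemmas 3 and 4 it is represented by a point $x(z)\in\mathcal O$. The map $z\mapsto x(z)$ is continuous by Part 2. It is injective because $Z(x(z))=z$, and it sends $Z(x_0)$ to $x_0$. By Lemma 2, its image is a neighborhood of $x_0$. Thus $\mathcal O=\mathcal P$.

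Two kinds of constrained extremals are not in $\mathcal P$. One with $\tau_2=T$ is the restriction of a member of $\mathcal P$ to $[0,T]$, and restrictions of minimizers are minimizers. One with $\sigma(T)=0$ is the limit of its own restrictions, which belong to $\mathcal P$, so it is optimal by the continuity of $U$.

Every extremal is therefore optimal. Lemma 5 and Part 1 complete the proof. ∎

**Remark 2.** For given $T$, an extremal is specified by $(\lambda,\beta)$ if it is free and by $(\lambda,\ell)$ if it is constrained. By Theorem 1, the equations $r(T)=r_0$, $\sigma(T)=\sigma_0$ have exactly one solution in this family. No second-order test or comparison with other solutions is needed.

### 3.6. Optimal Feedback Guidance Strategy

For $z\in\mathcal D$, let $u^*(z)=\operatorname{sat}m(T)$, evaluated on the extremal with data $z$. In physical units, with desired impact time $t_d$, the guidance command for $\sigma\ge0$ is
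$$a_M=-a_{\max}\,u^*\Big(\frac{a_{\max}(t_d-t)}{V_M},\ \frac{a_{\max}\,r}{V_M^2},\ \sigma\Big).\tag{17}$$
Its mirror image is used for $\sigma<0$.

**Theorem 2.** *The feedback $u^*$ is continuous on $\mathcal D$, and $U$ is continuously differentiable there. From any $z\in\mathcal D$, the closed loop (17) has exactly one solution that remains in $\mathcal D$ before interception. This solution is the minimizer of Problem 1.*

*Proof.* The continuity of $m(T)$ was shown in Part 2 above. Restrictions of an extremal to intervals $[0,\tau]$ are extremals, so the minimizer remains in $\mathcal D$ and solves the closed loop.

Use $(T,Y,H)$ as coordinates, and first let $0<\sigma_0<\sigma_{\max}$. Choose a smooth bump $v_1\ge0$ supported near the target, where $0<u<1$. Choose a smooth step $v_2$ that rises from $0$ to $1$ on a compact interval lying beyond all contact points, on which $|u|<1$. Such an interval exists just after the last contact point, or near the target if there is no contact.

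The profiles $h+\varepsilon_1v_1+\varepsilon_2v_2$ are admissible for small $\varepsilon_1,\varepsilon_2$. We have $d\mathcal T(v_1)>0$, and (14) gives $d\mathcal J(v_i)-\lambda\,d\mathcal T(v_i)=q(Y)v_i(Y)$. Hence
$$U(T+\Delta T,Y,H+\Delta H)\le U(T,Y,H)+\lambda\,\Delta T+\frac{m(T)}{p(T)}\,\Delta H+o(|\Delta T|+|\Delta H|).$$
Both $U$ and the coefficients are continuous. Integrating this bound along a segment in both directions gives $U_T=\lambda$ and $U_H=m(T)/p(T)$.

Along the minimizer, which is transversal to the planes $Y=\text{const}$, the derivative of $U$ is $u^2/2$. It follows that $U_Y$ also exists and is continuous, and that
$$U_T+p\,U_Y+u^*p\,U_H=\tfrac12(u^*)^2 .\tag{18}$$
These derivatives extend continuously to the faces $\sigma_0=0$ and $\sigma_0=\sigma_{\max}$. So $U$ is $C^1$, and (18) holds, on all of $\mathcal D$.

By (18), along any closed-loop solution in $\mathcal D$ the effort spent equals the decrease in $U$. Flying such a solution for any length of time, and then the minimizer from the state reached, is therefore optimal. By Theorem 1, the solution coincides with the minimizer. ∎

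**Corollary 1.** *For $z\in\mathcal D$, the minimizer has the following stages in forward time, of which the first two may be absent:*

1. *the lead angle increases strictly;*
2. *the lead angle stays at $\sigma_{\max}$, until the instant at which $\tau=\tau_1(r)$;*
3. *the lead angle decreases strictly to zero.*

*The acceleration is continuous and changes sign at most once. It equals $+a_{\max}$ at most on one interval beginning at launch, and $-a_{\max}$ at most on one interval within the last stage. At interception it tends to zero, and the effective navigation gain $ur/\sin\sigma$ tends to $3$.*

*Proof.* The stages follow from Theorem 1 and Lemma 3. On a pursuit arc, the equation $\tau=\tau_1(r)$ means $b(r)=b(\rho)$, so it holds only at $r=\rho$.

As a function of $\tau$, $m$ starts at zero, increases and then possibly decreases. Also $u=1$ implies $e>0$. These facts give the statements on sign and saturation. The limits follow from (6). ∎

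**Corollary 2.** *Consider the problem in three dimensions, with the magnitude of the lateral acceleration bounded by $a_{\max}$, its square as the integrand of the effort, and the angle between the velocity and the line of sight bounded by $\sigma_{\max}$. For $z\in\mathcal D$, the optimal trajectories are exactly the copies of the planar minimizer in planes containing the initial velocity and the line of sight. The optimum is unique if $\sigma_0>0$.*

*Proof.* Let $X(\tau)$ be the position relative to the target, so that $|X'|=1$ and $|X''|\le1$. Write $X=pX'+X_\perp$ with $X_\perp\perp X'$, and let $h=|X_\perp|$. Put $u=-X_\perp\cdot X''/h$ where $h>0$, and $u=0$ elsewhere.

Then (2) holds almost everywhere and $|u|\le|X''|$. This gives an admissible planar trajectory with the same data and no greater effort.

If the effort of $X$ equals $U(z)$, this planar trajectory is the minimizer and $|u|=|X''|$. So $h>0$ on $(0,T)$ and $X''$ is parallel to $X_\perp$. The nonzero vector $X\times X'$ then has constant direction, and the trajectory is planar. Conversely, each planar copy of the minimizer attains $U(z)$. ∎

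## 4. Comparison with Existing Guidance Strategies

The comparisons in this section are analytical.

### 4.1. Multi-stage guidance

Any planar guidance law that meets data $z\in\mathcal D$ within the two limits satisfies
$$\int_0^{t_d}a_M^2\,dt\ge2V_Ma_{\max}U(z).$$
This includes laws whose acceleration is produced by the input saturation model of [4]. Equality holds only on the trajectories of Theorem 1.

Corollary 1 shows that the order of stages proposed in [4] is the optimal one. It also shows that a pursuit stage at a constant lead angle below $\sigma_{\max}$, as used there, is never optimal for data in $\mathcal D$.

In [4], the pursuit stage ends when the desired time-to-go reaches a fixed multiple of $r/V_M$. The optimal rule has the same form at large switching ranges. Indeed, $I$ is unbounded above because $\lambda\rho^2>\Lambda_0$, and by (10) and (11) terminal arcs with large $\rho$ are unsaturated. An enlarged copy of an unsaturated terminal arc is again a terminal arc. By Lemma 4, $\tau_1(\rho)/\rho$ is therefore constant for large $\rho$, with a value depending only on $\sigma_{\max}$. When the terminal arc saturates, the rule is given by (11) and (12).

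### 4.2. Optimal guidance without an input constraint

Replacing $\operatorname{sat}$ by the identity in Section 3.1, and dropping the condition $|u|\le1$, defines the extremals of the problem posed in [10].

**Corollary 3.** *Let $\sigma_{\max}<\pi/2$, with no bound imposed on the acceleration. Every such extremal minimizes the effort among all FOV-admissible trajectories with the same data and bounded measurable controls. It is the only minimizer in this class, up to reflection when $\sigma_0=0$.*

*Proof.* Given a competitor, choose $a_{\max}$ larger than the peak accelerations of both trajectories. The unsaturated equations are invariant under the change of units in Section 2. The given trajectory thus becomes an extremal in the sense of Definition 2, and Theorem 1 applies. ∎

## 5. Conclusions

For a constant-speed, lag-free interceptor and a stationary target, with an FOV half-angle below $90^\circ$ and an impact time in the interior of the feasible interval, the minimum-effort problem has a unique solution up to its evident symmetry. Although the problem is nonconvex, the extremal equations, together with a lead angle of constant sign, are necessary and sufficient for global optimality. The solution contains at most one deviated pursuit stage, is generated by a feedback that is continuous for lead angles of one sign, and remains optimal in three dimensions.

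The analysis does not cover moving targets, varying speed, autopilot lag or a prescribed impact angle. It also makes no claim about the convergence of a particular numerical method for the two equations of Remark 2.
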